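# Federated Unlearning with Bounded Harm: the Optimal Price in Record-Level Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearning a client from a heterogeneous federation can hurt the clients that stay. We show that this side effect can be capped for general model classes with losses in $[0,1]$, and we determine the price.

For $n$ clients with $m$ records each, we give a mechanism whose trained model has expected excess training loss at most $\alpha$. No remaining client's training loss ever moves more than $h$ from its original value, however many clients leave. For non-adaptive requests, everything stored or released after a departure is $\varepsilon$-differentially private in each departed record, with $\varepsilon=O\big((1/h+\log(1+1/h)/\alpha)/m\big)$. The bound does not depend on model size or heterogeneity. The mechanism is not computationally efficient in general.

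For $d$-bit models with $d\ge n\ge8$ and small $\alpha,h$, we prove that the optimal worst-case $\varepsilon$ is of order
$$\frac1m\min\Big\{\frac d{\alpha n},\ \frac1h+\frac{\log(1/h)}\alpha\Big\}$$
whenever this quantity is at most one. The lower bound uses the Kalton–Roberts theorem on nearly additive set functions. For convex losses, a second mechanism solves one convex program for training and one per request, and protects overlapping groups of records at a slower rate.

## 1 Introduction

The right to be forgotten allows a client to withdraw its data from a jointly trained model. Federated unlearning (FU) carries out such requests. Since the model is shared, a withdrawal also affects clients that asked for nothing.

**On the side effects of FU.** Shao, Lin, Cao and Luo [1] identified two effects of data heterogeneity. Unlearning can degrade the model on the original population (*global stability*), and it can distribute the change unevenly among the remaining clients (*local fairness*). They warned that harmed clients may leave in turn. Their remedy is to constrain each remaining client's loss to stay near its value under the original model.

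**Protecting those who stay requires remembering those who left.** The original loss values are functions of the deleted data, and the original model itself satisfies the constraints. Such constraints therefore come with no guarantee of forgetting.

The two standard routes to a guarantee have their own defects. Retraining forgets perfectly but does not control harm. Differentially private training needs no update after a request, but its error grows with the model dimension [9], and it cannot learn even thresholds on the real line [10]. We ask:

***Q:*** *Can FU provably forget the departed data and protect every remaining client, whatever the size of the model? How much must it remember to do so?*

**Contributions.** All losses lie in $[0,1]$ and are measured on the clients' own records. Forgetting guarantees concern non-adaptive requests.

1. **A mechanism independent of model size.** The server keeps one randomized number per client, called a *contract*. Contracts cap the harm to every remaining client with probability one, under any number of departures. They reveal little about each departed record (Theorem 5.1). Convexity and bounds on heterogeneity are not needed.
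2. **The optimal trade-off.** In the parameter range given in the abstract, the better of contracts and private training is optimal up to a constant factor among all mechanisms (Theorem 5.2, Corollary 5.3). For $n\ge1/\alpha$ and small $\alpha,h$, we also find the optimal guarantee for an entire client over unrestricted model classes (Theorem 5.5).
3. **Verification, stability and fairness together.** On every federation, contracts match the loss–fairness frontier of a server that remembers the trained model exactly, up to $h$ in fairness (Theorem 5.7). For convex losses, a simpler mechanism protects overlapping groups at a cost logarithmic in their number (Theorem 6.3).

## 2 Related Work

**Machine and federated unlearning.** Exact and certified unlearning compare the updated model with a retrained one [3, 4, 5]. Chourasia and Shah [6] instead require later releases to be nearly independent of each deleted record. Our definition is a non-adaptive version of theirs that also covers the server's state.

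Cohen, Smith, Swanberg and Vasudevan [7] treat differential privacy and history independence as two forms of deletion, and combine them in one example. Keeping a privatized object and refitting on retained data also appears in [8]. The question here is which object can be privatized at a cost independent of the model while still protecting every client.

**Stability and fairness in FU.** The metrics and the no-harm constraint come from [1]. Later work studies incentives [2] and Pareto-based updates [11]. Oesterling et al. [12] unlearn while retaining group fairness. We know of no earlier result that combines a forgetting guarantee with a per-client harm bound for unrestricted model classes, or that proves a matching lower bound.

**Tools from differential privacy.** Contracts are drawn by an exponential mechanism [13]. The closest technical precedent is the relabeling argument of Beimel, Nissim and Stemmer [14], refined by Dagan and Feldman [15]. It samples among the behaviors of a class on the data, and uses the fact that one new point splits each behavior into at most two. Lemma 6.1 is a continuous counterpart whose privacy cost vanishes with the size of the change.

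The guarantee of that lemma is a form of joint differential privacy [16]. Hsu et al. [17] similarly pay for the number of coupling constraints in separable convex programs. Our second mechanism combines a convex transform of the losses, as in [19], with the stability argument of [20].

## 3 Preliminaries

**Federated learning.** A problem consists of a model class $\mathcal W$ and a loss $\ell(w,z)$. Client $i\in[n]$ holds a list $D_i$ of $m_i$ records, on which the average loss is $f_i(w)$. Put
$$N=\sum_im_i,\qquad p_i=\frac{m_i}N,\qquad F=\sum_ip_if_i,\qquad F^*=\min F.$$
Logarithms are natural unless marked otherwise.

**Assumption 3.1.** Losses lie in $[0,1]$. Either $\ell$ takes finitely many values and $\mathcal W$ is arbitrary, or $\mathcal W$ is a compact metric space and each $\ell(\cdot,z)$ is continuous.

This assumption holds throughout. Its second sentence serves only to make minima attained and measurable. Ties in a program are broken by a fixed measurable rule that reads only that program's inputs.

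**Federated unlearning.** A mechanism first trains a model $w^o$. It then serves a sequence of requests, each removing some clients. When the set removed so far is $J$, it releases a model $w^u$.

Let $R=[n]\setminus J\neq\emptyset$, let $P_J=\sum_{j\in J}p_j$, and let $p_i'=p_i/(1-P_J)$ for $i\in R$. We write $F_R=\sum_{i\in R}p_i'f_i$, and $F_J$ for the average loss on the departed records.

***Setting.*** The mechanism controls training but does not know the requests in advance. It may use the remaining clients' data at any time. In the lower bounds it may also read the departing data while serving a request.

## 4 FU Metrics

### 4.1 FU Verification

The verification metric of [1] is the excess loss on the remaining clients,
$$V(w)=F_R(w)-\min F_R.$$
A model with small $V$ can still encode deleted records, so we also require a guarantee about information.

Two random objects $X,X'$ are *$(\varepsilon,\delta)$-close* if $\Pr[X\in E]\le e^\varepsilon\Pr[X'\in E]+\delta$ for all events $E$, and likewise with $X,X'$ exchanged. Their total variation distance is then at most $\varepsilon+\delta$.

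**Definition 4.1 (Forgetting).** Fix a request sequence that removes client $j$. The *trace* of $j$ consists of all server states and released models from the completion of $j$'s request onward.

A mechanism is *$(\varepsilon,\delta)$-forgetting* if, for all datasets, fixed sequences and departing clients $j$, replacing one record of $D_j$ gives $(\varepsilon,\delta)$-close traces. It is *client-level* $(\varepsilon,\delta)$-forgetting if this holds when all records of $D_j$ are replaced.

Exact retraining satisfies both notions with $\varepsilon=\delta=0$. The record-level notion is the relevant one when clients are institutions and records belong to individuals.

### 4.2 Global Stability

**Definition 4.2 (Stability and accuracy).** The stability metric is $S(w)=F(w)-F^*$. A mechanism is *$\alpha$-accurate* if $\mathbb E\,S(w^o)\le\alpha$ on every dataset.

### 4.3 Local Fairness

**Definition 4.3 (Harm and unfairness).** Let $\Delta_i(w)=f_i(w)-f_i(w^o)$ and $\bar\Delta=\sum_{i\in R}p_i'\Delta_i$. Define
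$$H(w)=\max_{i\in R}\Delta_i(w),\qquad Q(w)=\sum_{i\in R}p_i'\,|\Delta_i(w)-\bar\Delta(w)|.$$
A mechanism is *$h$-harmless* if, with probability one, $|\Delta_i(w^u)|\le h$ for every remaining client after every request sequence.

An $h$-harmless mechanism has $H(w^u)\le h$ and $Q(w^u)\le h$.

The metric $Q$ is that of [1] with two changes. The baseline is the deployed model $w^o$, as in their constrained problem P4, rather than the exact optimum. Also, we measure the models actually served, and take any expectation afterwards.

## 5 Theoretical Analysis on Trade-offs in FU

This section states the trade-offs, and Section 6 gives the mechanisms. All proofs are in the Appendix.

### 5.1 Trade-off between Forgetting and Fairness

**Theorem 5.1 (Achievability).** Let $\alpha,h\in(0,1]$, and suppose every client holds at least $m$ records. Then Algorithm 1 is $\alpha$-accurate, $h$-harmless and $(\varepsilon,0)$-forgetting, with
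$$\varepsilon=\frac1m\Big(\frac4h+\frac{2\log(1+1/h)}\alpha\Big).\tag{1}$$

For example, $\alpha=h=0.01$ and $m=10^4$ give $\varepsilon<0.14$ for a classifier of any size.

In the rest of Sections 5.1 and 5.2, every client holds exactly $m$ records. Put
$$\Lambda=\frac1m\min\Big\{\frac d{\alpha n},\ \frac1h+\frac{\log(1/h)}\alpha\Big\}.$$

**Theorem 5.2 (Lower bound).** There are absolute constants $c,c_0>0$ with the following property. Let $d\ge n\ge8$, $m\ge1$ and $0<\alpha,h\le c_0$. There is a binary classification problem with $2^d$ models on which every mechanism that

- is $\alpha$-accurate,
- is $(\varepsilon,\delta)$-forgetting, and
- satisfies $\mathbb E\min\{H(w^u),Q(w^u)\}\le h$ for every dataset and every single request with $P_J\le1/2$

has $\varepsilon+\delta\ge c\min\{1,\Lambda\}$.

Let $\varepsilon^*$ be the infimum of all $\varepsilon$ such that every problem with $|\mathcal W|\le2^d$ has an $\alpha$-accurate, $h$-harmless, $(\varepsilon,0)$-forgetting mechanism.

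**Corollary 5.3 (Optimal trade-off).** For the parameters of Theorem 5.2,
$$c\min\{1,\Lambda\}\le\varepsilon^*\le4\Lambda.$$

**Remark 5.4.** When $\Lambda\le1$, the price depends on the following factors.

- *Model size.* The price grows with $d$ until $d/n$ is of order $\log(1/h)+\alpha/h$, and then stops growing. Private training is optimal below this point and contracts are optimal above it.
- *Client size.* Without a bound on $d$, the relevant sample size is $m$. Adding clients does not help.
- *Notion of fairness.* The upper bound controls every client with probability one. The lower bound needs only a bound on the expected value of $Q$. Both requirements thus have the same worst-case price.
- *Data heterogeneity.* It does not enter (1).

### 5.2 Forgetting an Entire Client

**Theorem 5.5.** Let $\alpha,h\in(0,1]$.

(a) Algorithm 1 is client-level $(\varepsilon_c,0)$-forgetting, with
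$$\varepsilon_c=\frac{2\log(1+1/h)}\alpha+2\log(1+2/h).$$
After one client leaves, its state is also $(\varepsilon_c,0)$-close to the state obtained by training without that client.

(b) Let $\alpha\le1/27$, $h\le1/8$ and $n\ge1/\alpha$. There is a problem with finite $\mathcal W$ on which the following holds. If a mechanism is $\alpha$-accurate, is client-level $(\varepsilon',1/8)$-forgetting, and has $\Pr[H(w^u)\le h]\ge3/4$ for every one-client request, then
$$\varepsilon'\ge\frac{\log(1/(2h))}{108\,\alpha}.$$

(c) Fix the requests and the other clients' data. Let the records of a departing client $j$ be drawn independently from a fixed distribution. Under Algorithm 1, the mutual information between $D_j$ and the trace of $j$ is at most
$$\frac1{2m}\Big(\frac4h+\frac{2\log(1+1/h)}\alpha\Big)^2.$$

**Remark 5.6.** Parts (a) and (b) show that the optimal client-level parameter is $\Theta(\log(1/h)/\alpha)$ in the range of (b). In particular, accurate exact unlearning cannot be harmless in general. By (c), what contracts retain concerns the client's distribution. The information about its entire sample tends to zero as $m$ grows.

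### 5.3 Trade-off in Verification, Fairness and Stability

A server may accept more harm in exchange for a smaller $V$. The next result compares it with a server that knows $w^o$ exactly. Define
$$\gamma_J=\min_q\ \operatorname{osc}\Big(F_J-\sum_{i\in R}q_if_i\Big),$$
where $q$ ranges over probability vectors on $R$ and $\operatorname{osc}$ is the maximum minus the minimum over $\mathcal W$.

**Theorem 5.7.** Let $t\ge0$, and let $M$ be either $H$ or $Q$. The unlearning step of Algorithm 1 can be chosen so that $\alpha$-accuracy and the forgetting guarantee (1) are unchanged and, with probability one,
$$M(w^u)\le t+h,\qquad V(w^u)\le\min\{V(w):M(w)\le t\}.$$
For $M=H$ and every fixed $J$, we also have
$$\mathbb E\,S(w^u)\le\alpha+t+h+P_J\gamma_J.$$

**Remark 5.8.** Heterogeneity enters as follows.

- *Between departed and remaining clients.* Stability depends on the distance from $F_J$ to the convex hull of the remaining objectives. Without a bound on model size, a term of order $P_J\gamma_J$ is unavoidable in the worst case when $\varepsilon+\delta\le1/2$ (Appendix D).
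- *Among remaining clients.* This alone need not cause unfairness. Section 5.2 of [1] states that $2V+Q\ge\min F_R-\sum_{i\in R}p_i'\min f_i$, but that inequality fails as stated. On $[-1,1]$, take three equally weighted losses $(w-1)^2/4$, $(w+1)^2/4$ and $w^2/4$, and remove the third. The model $0$ is optimal before and after. Keeping it gives $V=Q=0$, while the right side is $1/4$.

## 6 Optimizing FU under Trade-offs

### 6.1 Contracts for General Model Classes

**FU mechanism design.** A model $w$ *fits* $y\in\mathbb R^n$ on a set $R$ of clients if
$$f_i(w)\le y_i\le f_i(w)+h\qquad\text{for all }i\in R.$$
The contract $y_i$ promises client $i$ a loss in $[y_i-h,y_i]$. Training and unlearning solve the same program:
$$\textbf{P1}(R):\quad\min_wF_R(w)\quad\text{s.t. }w\text{ fits }y\text{ on }R.$$

Put $\lambda=\log(1+1/h)/(\alpha m)$ and
$$\psi(y)=\max\big\{e^{-\lambda NF(w)}:w\text{ fits }y\text{ on }[n]\big\},$$
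with $\psi(y)=0$ if no model fits.

> **Algorithm 1: FU with contracts**
>
> *Training.*
> 1. Draw $y$ with Lebesgue density proportional to $\psi$.
> 2. Release a solution $w^o$ of **P1**$([n])$. Store only $y$ and the current model.
>
> *After each request.*
>
> 3. Erase the current model and the contracts of the departing clients.
> 4. Solve **P1**$(R)$ from the remaining data and contracts, and release the solution $w^u$.

The randomization acts on $n$ loss values, so the size of the model plays no role. For Theorem 5.7, step 4 uses one of the following programs instead:
$$\textbf{P2}:\quad\min_wF_R(w)\quad\text{s.t. }f_i(w)\le y_i+t\ \text{ for all }i\in R,$$
$$\textbf{P3}:\quad\min_wF_R(w)\quad\text{s.t. }Q_y(w)\le t+h/2.$$
Here $Q_y$ is $Q$ with each $f_i(w^o)$ replaced by $y_i$.

**Theoretical analysis.** The full vector $y$ need not be private, because its support depends on the data. Erasing coordinate $j$ removes this dependence for client $j$.

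**Lemma 6.1.** Change only the objective of client $j$, from $f_j$ to $f_j'$, with $\|f_j-f_j'\|_\infty\le\omega$. The two laws of $y_{-j}$ are $(\kappa,0)$-close, where
$$\kappa=2\lambda m_j\omega+2\log(1+2\omega/h).$$

**Lemma 6.2.** $\mathbb E\,e^{\lambda NS(w^o)}\le(1+1/h)^n$.

### 6.2 Convex Losses and Overlapping Groups

Sampling from $\psi$ may be intractable. For convex losses it can be replaced by one optimization followed by Gaussian noise. Requests may now remove arbitrary records.

**FU mechanism design.** Write $\ell_r(w)$ for the loss on record $r$. For a set $A$ of records, let $\ell_A(w)$ and $y_A$ denote averages over $A$. Let $\mathcal G$ be a family of nonempty sets of remaining records, determined by the remaining data. It may contain the clients as well as groups that cut across clients.

> **Algorithm 2: FU with noisy losses**
>
> 1. Train $w^o\in\arg\min_w\sum_r\big(\ell_r(w)+\alpha\,\ell_r(w)^2\big)$.
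> 2. Store $y_r=\ell_r(w^o)+\mathcal N(0,\sigma^2)$, with independent noise and $\sigma=\dfrac{3\sqrt{2\log(2/\delta)}}{\varepsilon\sqrt\alpha}$.
> 3. After a request, erase the current model and the departing $y_r$.
> 4. Minimize the remaining loss subject to $\ell_A(w)\le y_A+t_A$ for all $A\in\mathcal G$, where $t_A=\sigma\sqrt{2\log(2|\mathcal G|/\beta)/|A|}$. If this is infeasible, drop the constraints.

**Theoretical analysis.**

**Theorem 6.3.** Let $\mathcal W$ be compact and convex, let each $\ell(\cdot,z)$ be continuous and convex, and let $\alpha,\varepsilon,\delta,\beta\in(0,1)$. Then Algorithm 2 is $\alpha$-accurate and $(\varepsilon,\delta)$-forgetting for each deleted record. For each fixed set of deleted records, with probability at least $1-\beta$, every $A\in\mathcal G$ satisfies
$$\ell_A(w^u)-\ell_A(w^o)\le\frac{12}\varepsilon\sqrt{\frac{\log(2/\delta)\,\log(2|\mathcal G|/\beta)}{\alpha\,|A|}}.$$

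The bound involves no dimension, Lipschitz constant or curvature. The groups need not be known at training time.

### 6.3 Discussion

Our guarantees concern training losses, and they transfer to test losses under uniform convergence. Consider the zero-one loss, a class of VC dimension $v$, and i.i.d. records within each client. With probability $1-\beta$, every remaining client's test error under Algorithm 1 stays within
$$h+O\Big(\sqrt{(v+\log(n/\beta))/m}\Big)$$
of its original value. This covers real halfspaces, which cannot be learned privately at any finite sample size [10].

## 7 Conclusion

For bounded losses and non-adaptive requests, record-level forgetting is compatible with a lasting cap on every remaining client's training loss. One randomized number per client suffices. In the range of Corollary 5.3, either this method or private training is optimal up to a constant factor. An efficient mechanism for non-convex models, given access to a training oracle, remains open.

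## Appendix A. Proof of Theorem 5.1

### A.1 Proof of Lemma 6.1

Fix $y_{-j}$, and let $U$ be the set of models that fit it on $[n]\setminus\{j\}$. This set does not depend on client $j$'s objective.

Write $e(w)=e^{-\lambda NF(w)}$. For $u>0$ define
$$I_u=\bigcup_{w\in U:\ e(w)\ge u}[f_j(w),f_j(w)+h].$$
Then $I_u=\{y_j:\psi(y)\ge u\}$. Writing $|\cdot|$ for length, the unnormalized marginal density of $y_{-j}$ is
$$\Psi(y_{-j})=\int\psi(y)\,dy_j=\int_0^\infty|I_u|\,du.$$

The set $I_u$ is bounded, and each of its components is an interval of length at least $h$. It therefore has at most $|I_u|/h$ components. Enlarging each by $\omega$ on both sides gives
$$\big|I_u+[-\omega,\omega]\big|\le(1+2\omega/h)\,|I_u|.$$

Use primes for the quantities built from $f_j'$, and put $a=e^{\lambda m_j\omega}$. We have $e'(w)\le a\,e(w)$, and each model's interval moves by at most $\omega$. Hence $I_u'\subseteq I_{u/a}+[-\omega,\omega]$. Integrating over $u$ yields
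$$\Psi'(y_{-j})\le a\,(1+2\omega/h)\,\Psi(y_{-j}).$$

The same bound holds with $\Psi$ and $\Psi'$ exchanged. By integration, both bounds also hold for the normalizing constants. The normalized densities thus differ by a factor of at most $a^2(1+2\omega/h)^2=e^\kappa$. ∎

### A.2 Proof of Lemma 6.2

Let $Z=\int\psi$. A minimizer of $F$ fits every point of a box of volume $h^n$, so $Z\ge h^ne^{-\lambda NF^*}$.

The set $\{\psi>0\}$ lies in $[0,1+h]^n$, and on it $\psi(y)=e^{-\lambda NF(w^o)}$. Therefore
$$\mathbb E\,e^{\lambda NF(w^o)}=\frac{\operatorname{vol}\{\psi>0\}}Z\le(1+1/h)^n\,e^{\lambda NF^*}.\qquad∎$$

### A.3 Proof of the theorem

*Accuracy.* Lemma 6.2, Jensen's inequality and $N\ge nm$ give
$$\mathbb E\,S(w^o)\le\frac{n\log(1+1/h)}{\lambda N}\le\alpha.$$

*Harm.* The model $w^o$ fits $y$ on every $R$, so **P1**$(R)$ is always feasible. For $i\in R$, both $f_i(w^o)$ and $f_i(w^u)$ lie in $[y_i-h,y_i]$. Contracts are never redrawn, so the bound does not accumulate over requests.

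*Forgetting.* For a fixed request sequence, the trace of $j$ is a function of $y_{-j}$ and the other clients' data. Replacing one record changes $f_j$ by at most $1/m_j$ everywhere. Lemma 6.1 gives $\kappa\le2\lambda+4/(hm)$, which is (1). ∎

## Appendix B. Proofs of Theorem 5.2 and Corollary 5.3

Take $\mathcal W=\{0,1\}^d$. An input is a set $A\subseteq\mathcal W$, and model $w$ assigns it the label $\mathbf 1[w\in A]$. All records used below have true label $0$. A record is thus a set $A$, with loss $\mathbf 1[w\in A]$. We call $\emptyset$ the null record.

Put $\tau=\varepsilon+\delta$ and $\eta=10^{-4}$. We first treat a block of seven clients, and then fill the federation with blocks. We use the following published result.

**Theorem (Kalton–Roberts [18]).** Let $\nu$ be a real function on the subsets of a finite set, with $\nu(\emptyset)=0$. Suppose $|\nu(A\cup B)-\nu(A)-\nu(B)|\le\Delta$ for all disjoint $A,B$. Then there is a signed measure $\mu$ with $|\nu(A)-\mu(A)|\le45\Delta$ for all $A$.

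### B.1 One block

Fix positive integers $b,r,k$ with $rb\le m$ and $k\le m$. Models in a block lie in $\{0,1\}^b$, and $\operatorname{dist}$ denotes Hamming distance divided by $b$.

An *instance* $(\theta;u_1,u_2,u_3)$ consists of $\theta\in\{0,1\}^b$ and three functions $u_s:\{0,1\}^b\to\{0,\dots,m\}$. It defines seven clients.

- The *holder* has $r$ copies of the record $E_a(\theta)=\{w:w_a\ne\theta_a\}$ for each $a\in[b]$. Its other records are null. Its loss is $(rb/m)\operatorname{dist}(w,\theta)$.
- *Pair $s$*, for $s=1,2,3$, consists of two clients. The first has the records $\{w:u_s(w)\ge v\}$ for $v=1,\dots,m$. The second has their complements. Their losses are $u_s/m$ and $1-u_s/m$.

There are four *requests*: remove the holder, or remove two of the three pairs. A request *fails* if some remaining pair has $|u_s(w^u)-u_s(w^o)|\ge k$.

A *scheme* assigns to each instance a joint law of $w^o$ and four models $w^u$, one per request. It must obey the following condition. If two instances differ in $v$ record positions, all held by clients that a request removes, then the two laws of that request's $w^u$ are within $v\tau$ in total variation.

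A *test* is an instance together with a request. Its *cost* under a scheme is
$$\mathbb E\operatorname{dist}(w^o,\theta)+\Pr[\text{the request fails}].$$

**Lemma B.1.** Suppose some scheme has cost at most $\eta$ on every test. Then:

(i) $(5068k+r)\tau\ge1/2$.

(ii) If $2^bk\le m$, then $r\tau\ge1/2$.

*Proof of (ii).* Let $u_1(w)$ be $k$ times the integer with binary digits $w$, and let $u_2=u_3=0$. Remove the holder. Unless the request fails, $w^u=w^o$. Hence $\mathbb E\operatorname{dist}(w^u,\theta)\le\eta$.

Let $\theta'$ be $\theta$ with bit $a$ flipped. The two instances differ in $r$ records of the holder, so
$$\Pr_\theta[w^u_a\ne\theta_a]+\Pr_{\theta'}[w^u_a\ne\theta'_a]\ge1-r\tau.$$
Averaging over $\theta$ and $a$ gives $2\eta\ge1-r\tau$.

*Proof of (i).* Say that pair $s$ *watches* a set $A$ if $u_s=k\mathbf 1_A$. If this pair remains and the request does not fail, then $\mathbf 1_A(w^u)=\mathbf 1_A(w^o)$.

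A scheme can see which bit is watched, and could decline to learn just that bit. The first two steps show that it cannot do so consistently.

*Step 1: near additivity.* Fix $\theta$. Let $\nu^s_\theta(A)$ be $\Pr[w^o\in A]$ in the instance where pair $s$ watches $A$ and the other two functions are zero. Put $\nu_\theta=\nu^1_\theta$ and $\xi=4k\tau+2\eta$.

Let $I$ be the instance in which the pairs watch $A_1,A_2,A_3$. It differs from the instance defining $\nu^s_\theta(A_s)$ in at most $4k$ records, all held by the other two pairs. Remove those pairs in both instances. In each, $\mathbf 1_{A_s}(w^u)=\mathbf 1_{A_s}(w^o)$ with probability at least $1-\eta$. Thus
$$\big|\Pr_I[w^o\in A_s]-\nu^s_\theta(A_s)\big|\le\xi.$$

Taking $A_1=A_2=A_3=A$ gives $|\nu^s_\theta(A)-\nu_\theta(A)|\le2\xi$. For disjoint $A,B$, taking $(A_1,A_2,A_3)=(A\cup B,A,B)$ gives
$$|\nu^1_\theta(A\cup B)-\nu^2_\theta(A)-\nu^3_\theta(B)|\le3\xi.$$
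Together these imply
$$|\nu_\theta(A\cup B)-\nu_\theta(A)-\nu_\theta(B)|\le7\xi.\tag{2}$$
Also $\nu_\theta(\emptyset)=0$ and $\nu_\theta(\{0,1\}^b)=1$. By the Kalton–Roberts theorem, $\nu_\theta$ is within $315\xi$ of a signed measure $\mu_\theta$ on every set.

*Step 2: watched bits are learned.* For $a\in[b]$, let $T_a=\{w:\operatorname{dist}(w,\theta)\ge a/b\}$. Markov's inequality, applied in the instance that watches $T_a$, gives
$$\nu_\theta(T_a)\le\min\{1,\eta b/a\}\le\sqrt{\eta b/a}.$$

Both $\sum_a\mathbf 1_{E_a(\theta)}$ and $\sum_a\mathbf 1_{T_a}$ equal the Hamming distance from $\theta$. Hence $\sum_a\mu_\theta(E_a(\theta))=\sum_a\mu_\theta(T_a)$. Passing from $\nu_\theta$ to $\mu_\theta$ and back, we obtain
$$\frac1b\sum_a\nu_\theta(E_a(\theta))\le\frac1b\sum_a\nu_\theta(T_a)+630\xi\le2\sqrt\eta+630\xi.\tag{3}$$

*Step 3: watched bits must be forgotten.* Let $\theta'$ be $\theta$ with bit $a$ flipped. The instances defining $\nu_\theta(E_a(\theta'))$ and $\nu_{\theta'}(E_a(\theta'))$ differ in $r$ records of the holder. Removing the holder shows that these two numbers differ by at most $r\tau+2\eta$.

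The sets $E_a(\theta)$ and $E_a(\theta')$ are complementary. So (2) gives
$$\nu_\theta(E_a(\theta))+\nu_{\theta'}(E_a(\theta'))\ge1-7\xi-r\tau-2\eta.$$
Average over $\theta$ and $a$, and apply (3) to both terms:
$$1\le4\sqrt\eta+2\eta+1267\xi+r\tau=4\sqrt\eta+2536\eta+(5068k+r)\tau.$$
Since $4\sqrt\eta+2536\eta<1/2$, part (i) follows. ∎

### B.2 From a mechanism to a scheme

Put $G=\lfloor n/8\rfloor\ge n/16$ and $K=32/\eta$.

**Lemma B.2.** Suppose $Gb\le d$, $K\alpha m\le rb\le m$ and $Khm\le k\le m$. If a mechanism satisfies the hypotheses of Theorem 5.2, then some scheme has cost at most $\eta$ on every test.

*Proof.* There are finitely many tests. The schemes form a nonempty compact convex set, on which each cost is linear. By the minimax theorem, it suffices to find, for each distribution $\pi$ on tests, a scheme with $\pi$-average cost at most $\eta$.

Build a federation from $G$ blocks that use disjoint sets of $b$ model coordinates. All other clients hold only null records.

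Given an instance, the scheme places it in a uniformly random block, and fills the other blocks with independent tests drawn from $\pi$. It runs the mechanism's training step. For each of the four requests, it then runs the unlearning step on the union of that request and the other blocks' requests. It returns the chosen block's coordinates of the five models.

Each union contains at most $4G\le n/2$ clients. The total variation condition follows from Definition 4.1, by changing one record at a time and averaging over the scheme's random choices.

Now draw the input test from $\pi$. The $G$ tests are then i.i.d. and independent of the chosen position. The average cost is therefore the expected average over all blocks.

The two losses in a pair sum to one. With $w^{(t)}$ and $\theta^{(t)}$ denoting block $t$,
$$S(w)=\frac{rb}{mn}\sum_{t=1}^G\operatorname{dist}(w^{(t)},\theta^{(t)}).$$
Accuracy bounds the expected average distance by $\alpha mn/(rbG)\le16/K$.

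Let $X$ be the number of blocks whose request fails. Each such block has two remaining clients whose losses change by $x$ and $-x$, with $|x|\ge k/m$. We have $|x-\bar\Delta|+|-x-\bar\Delta|\ge2|x|$ and $p_i'\ge1/n$, so $Q(w^u)\ge2kX/(mn)$. Null clients remain, so also $H(w^u)\ge(k/m)\mathbf 1[X\ge1]$. Consequently
$$\min\{H(w^u),Q(w^u)\}\ge\frac{kX}{mn},\qquad\frac{\mathbb EX}G\le\frac{hmn}{kG}\le\frac{16}K.$$
The average cost is at most $32/K=\eta$. ∎

### B.3 Choice of parameters

Take $c_0=1/(4K)^2$ and $k=\lceil Khm\rceil$, so that $k\le m$. Given an integer $b_0$ with $1\le b_0\le d/G$, put
$$B=\lceil K\alpha m\rceil,\qquad b=\min\{b_0,B\},\qquad r=\lceil B/b\rceil.$$
Then $B\le rb\le2B-1<2K\alpha m+1\le m+1$. Hence $rb\le m$, and Lemma B.2 applies. Moreover $r\le2+K\alpha m/b_0$. Below, $\lesssim$ hides absolute constants.

First take $b_0=\lfloor d/G\rfloor$, which is at least $d/n\ge1$. Lemma B.1(i) gives $\tau>0$ and
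$$1/\tau\lesssim1+\alpha mn/d+hm.\tag{4}$$

Next suppose $Khm\ge1$, so that $k\le2Khm$. Let $b_1=\lfloor\log_2(1/(2Kh))\rfloor$. Then $2^{b_1}k\le m$, and $h\le c_0$ gives $b_1\ge\frac12\log_2(1/h)\ge1$. With $b_0=\min\{\lfloor d/G\rfloor,b_1\}$, Lemma B.1(ii) gives
$$1/\tau\lesssim1+\alpha mn/d+\alpha m/\log(1/h).\tag{5}$$
If $Khm<1$, then (5) already follows from (4).

Combining (4) and (5),
$$1/\tau\lesssim1+\frac{\alpha mn}d+m\min\Big\{h,\frac\alpha{\log(1/h)}\Big\}\lesssim1+\frac1\Lambda.$$
This proves Theorem 5.2. ∎

### B.4 Proof of Corollary 5.3

The lower bound follows from Theorem 5.2. Since $1+1/h\le1/h^2$, Theorem 5.1 gives
$$\varepsilon^*\le\frac4m\Big(\frac1h+\frac{\log(1/h)}\alpha\Big).$$

For the other term, use the ordinary exponential mechanism [13]. Draw $w^o$ with probability proportional to $e^{-\lambda'NF(w)}$, where $\lambda'=d/(\alpha N)$. Store nothing else and never update the model.

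One record changes each weight, and the normalizing constant, by a factor of at most $e^{\lambda'}$. The mechanism is thus $(2\lambda',0)$-forgetting, and it causes no harm. As in Lemma 6.2, $\mathbb E\,e^{\lambda'NS(w^o)}\le2^d$, so it is $\alpha$-accurate. Hence $\varepsilon^*\le2d/(\alpha nm)$. ∎

## Appendix C. Proof of Theorem 5.5

**(a)** Apply Lemma 6.1 with $\omega=1$.

For the comparison with retraining, take $f_j'\equiv0$. Then $\psi'(y)$ is $\mathbf 1[0\le y_j\le h]$ times the weight function of the federation without $j$. So $y_{-j}$ has the law of that federation's contracts. In both cases the model solves the same program **P1**$([n]\setminus\{j\})$.

**(b)** Put $a=\lceil8\alpha n\rceil$ and $L=\lfloor n/(3a)\rfloor$. Then $a\le9\alpha n\le n/3$, so $L\ge1$ and $L\ge n/(6a)\ge1/(54\alpha)$. Let $\Sigma=\{0,2h,4h,\dots\}\cap[0,1]$, which has $|\Sigma|\ge1/(2h)\ge4$.

Take $\mathcal W=(\Sigma^L)^a$. Each client holds $m$ identical records, with the following losses.

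- Client $j\le a$ has loss $\mathbf 1[w^{(j)}\ne\theta_j]$, where $\theta_j\in\Sigma^L$.
- For each of the $aL$ model coordinates $x$, two clients have losses $x$ and $1-x$.
- All other clients have loss zero.

The first two kinds use $a+2aL\le n$ clients.

Draw the $\theta_j$ independently and uniformly. Since $S(w)=\frac1n\sum_{j\le a}\mathbf 1[w^{(j)}\ne\theta_j]$, some $j\le a$ has
$$\Pr[(w^o)^{(j)}\ne\theta_j]\le\alpha n/a\le1/8.$$

Remove this client. If $w^u\ne w^o$, some remaining client's loss rises by at least $2h$. Thus $w^u=w^o$ with probability at least $3/4$, and $(w^u)^{(j)}=\theta_j$ with probability at least $5/8$.

If $D_j$ is replaced by a fixed dataset, the output is independent of $\theta_j$. Client-level forgetting therefore gives
$$5/8\le e^{\varepsilon'}|\Sigma|^{-L}+1/8.$$
Hence $e^{\varepsilon'}\ge|\Sigma|^L/2\ge|\Sigma|^{L/2}$, which is the claim.

**(c)** We use the standard passage from privacy to mutual information. Two $(\varepsilon,0)$-close laws have Kullback–Leibler divergence at most $\varepsilon^2/2$ [21].

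Write $D_j=(Z_1,\dots,Z_m)$, and let $Y$ be the trace. The chain rule and independence give
$$I(D_j;Y)=\sum_rI(Z_r;Y\mid Z_{<r})\le\sum_rI(Z_r;Y\mid Z_{-r}).$$
By convexity of the divergence, each term on the right is at most the largest divergence between the laws of $Y$ on two datasets differing in record $r$. The sum is thus at most $m\varepsilon^2/2$, with $\varepsilon$ given by (1). ∎

## Appendix D. Proof of Theorem 5.7

Programs **P2** and **P3** read only the remaining data and contracts. The proofs of accuracy and forgetting in A.3 are therefore unchanged. Put $x_i=y_i-f_i(w^o)\in[0,h]$.

*The case $M=H$.* Use **P2**. Every $w$ with $H(w)\le t$, including $w^o$, is feasible. Every feasible $w$ has $\Delta_i(w)\le t+x_i\le t+h$ for $i\in R$. Both claims follow.

*The case $M=Q$.* Use **P3**. Mean absolute deviation under $p'$ is a seminorm. Its value at $x$ is at most the standard deviation of $x$, and so at most $h/2$. Hence $|Q_y(w)-Q(w)|\le h/2$ for all $w$. Every $w$ with $Q(w)\le t$ is thus feasible, and every feasible $w$ has $Q(w)\le t+h$.

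*Stability.* Under **P2**, $F_R(w^u)-F_R(w^o)\le t+h$. If $q$ attains $\gamma_J$, then
$$F_J(w^u)-F_J(w^o)\le\sum_{i\in R}q_i\Delta_i(w^u)+\gamma_J\le t+h+\gamma_J.$$
Since $F=(1-P_J)F_R+P_JF_J$, we get $S(w^u)\le S(w^o)+t+h+P_J\gamma_J$. Take expectations. ∎

*The lower bound in Remark 5.8.* Give the remaining clients zero loss. Give each departing record its own model bit and a uniformly random target bit. Its loss is $\gamma\in[0,1]$ if the two disagree and zero otherwise. Then $F^*=0$ and $\gamma_J=\gamma$.

Flipping one target changes the law of $w^u$ by at most $\varepsilon+\delta$ in total variation. Each bit is therefore wrong with probability at least $(1-\varepsilon-\delta)/2$. So some dataset has $\mathbb E\,S(w^u)\ge P_J\gamma(1-\varepsilon-\delta)/2$.

## Appendix E. Proof of Theorem 6.3

Put $\phi(x)=x+\alpha x^2$. On $[0,1]$ we have $x\le\phi(x)\le x+\alpha$, so $F(w^o)\le F^*+\alpha$.

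*Sensitivity.* Let two datasets differ in record $s$, with trained models $w$ and $w'$. Put $\bar w=(w+w')/2$ and $\Phi=\sum_{r\ne s}\phi\circ\ell_r$. The losses are convex and $\phi$ is increasing on $[0,1]$, so
$$\Phi(\bar w)\le\frac{\Phi(w)+\Phi(w')}2-\frac\alpha4\sum_{r\ne s}\big(\ell_r(w)-\ell_r(w')\big)^2.$$

The omitted term of either training objective lies in $[0,2]$. Optimality of $w$ and $w'$ therefore gives $\Phi(w)\le\Phi(\bar w)+2$ and $\Phi(w')\le\Phi(\bar w)+2$. Hence the sum of squares is at most $8/\alpha$.

Coordinate $s$ adds at most $1$. The vector $(\ell_r(w^o))_r$ thus has Euclidean sensitivity at most $3/\sqrt\alpha$.

*Forgetting.* For $\varepsilon<1$, adding independent Gaussian noise of standard deviation greater than $\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon$ to a vector of Euclidean sensitivity $\Delta$ is $(\varepsilon,\delta)$-differentially private [22, Theorem A.1]. So $y$ is $(\varepsilon,\delta)$-private. Everything stored or released after a record's deletion is a function of $y$ and the other records.

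*Harm.* The variable $y_A-\ell_A(w^o)$ is a centered Gaussian with variance $\sigma^2/|A|$. By a union bound, with probability at least $1-\beta$ its absolute value is at most $t_A$ for all $A\in\mathcal G$. On this event $w^o$ is feasible in step 4, and
$$\ell_A(w^u)\le y_A+t_A\le\ell_A(w^o)+2t_A.$$
Substituting $\sigma$ gives the stated bound. ∎

## Appendix F. Broader Impact and Limitations

Contracts let a federation promise each participant a level of training performance that survives the withdrawal of others.

*Limitations.*

- Both mechanisms must be in place at training time. They assume a trusted server and do not aim to be faster than retraining. Algorithm 1 has no efficiency guarantee.
- Forgetting covers states and releases after deletion, for fixed request sequences. Adaptive requests can themselves encode deleted data, even under exact retraining [6]. The harm bound of Algorithm 1 does hold for adaptive requests.
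- The remaining clients' data receive no privacy guarantee; see [23] for that problem.
- Without uniform convergence, the results do not control test loss.
- The lower bounds are worst-case over problems and concern the realized changes of Definition 4.3. Structured model classes may admit better guarantees.
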